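# Private Next-Token Prediction Provably Outperforms Private Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can be made differentially private during training, so that its weights may be published, or during prediction, so that only its sampled tokens may be. Flemings et al. (2024) found that a private prediction protocol can reach lower perplexity than DP-SGD. This leaves open whether a better training algorithm could close the gap. We show that none can, and for long documents we determine the gap up to logarithmic factors. Given $n$ documents from one of $2^d$ models, the minimax excess log-loss per document is $d/n$ without privacy, $d^{3/2}/(\epsilon n)$ with private prediction, and $d^2/(\epsilon n)$ with private training. The prediction rate is attained by an ensemble protocol with no query budget. Our main result is the training lower bound. It holds under approximate differential privacy and for arbitrary output models, and it shows that for lengths up to $d$, private training gains nothing per token from longer documents. The proof constructs corpora of strongly overlapping documents on which approximate privacy limits information almost as severely as pure privacy does.

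## 1 Introduction

Language models are often fine-tuned on sensitive documents, and Differential Privacy (DP) is the standard way to limit what they reveal. Private training methods such as DP-SGD (Abadi et al., 2016) protect the weights. Many models, however, are reached only through an interface that returns tokens. Private prediction (Dwork and Feldman, 2018) protects just those tokens, so it might be more accurate.

The experimental evidence is mixed. Van der Maaten and Hannun (2020) found that private training usually wins. Flemings et al. (2024) obtained the opposite outcome with PMixED, which mixes an ensemble of fine-tuned models with a public model and draws its privacy from the randomness of token sampling. Their comparison involves one training algorithm and a fixed budget of queries. Does black-box access give better perplexity than *every* private training algorithm, and by how much?

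We answer this for finite model classes. A document is a prompt followed by a completion of $H$ tokens, completions follow one of $2^d$ known models, and privacy protects whole documents. Table 1 gives the answer for long documents.

| Setting | Minimax excess log-loss per document |
|---|---|
| No privacy (classical) | $d/n$ |
| Private prediction | $d^{3/2}/(\epsilon n)$ |
| Private training | $d^{2}/(\epsilon n)$ |

*Table 1: Rates for $H\ge d$, up to logarithmic factors. Each rate is capped at the trivial value $d$.*

The difficult entry is the last lower bound. We need a task on which a few documents teach a non-private learner $\Omega(d)$ bits, while nearly $d/\epsilon$ documents do not suffice for a private one. Under pure DP, a corpus that repeats one secret string would do. Approximate DP can release such a string after $O(\log(1/\delta)/\epsilon)$ occurrences. Noisy copies of a string are harder, but $\tilde O(\sqrt d/\epsilon)$ of them can be averaged privately.

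We use a nested family of linear systems instead. Two typical documents share a constant fraction of their equations. Yet the corpus can be deformed into an unrelated one by changing one document at a time, and these changes mix so quickly that a private algorithm finds nothing stable to release.

Our contributions are as follows. (1) We determine the minimax rate of private training for every document length. (2) To do so, we prove a max-information bound for approximate DP on a strongly dependent data distribution. (3) We give a prediction protocol that is private for an unbounded number of tokens and minimax optimal for long documents. (4) For every $H\le d$, we exhibit a class of parity functions on which prediction beats all private training by a factor $\tilde\Omega(\sqrt H)$.

## 2 Related Works

Private prediction usually follows the sample-and-aggregate paradigm (Nissim et al., 2007; Dwork and Feldman, 2018; Bassily et al., 2018). For binary classification, Naor et al. (2023) and Yan (2026) remove or nearly remove the query budget. Thresholds on an infinite domain can be predicted privately but not learned privately (Alon et al., 2019), and Bun et al. (2024) give a class of distributions that can be learned to a fixed accuracy only without privacy. Such examples do not separate the worst-case rates for classes of size $2^d$. There, private training already achieves classification error $O(d/(\epsilon n))$ (Kasiviswanathan et al., 2011), and density estimation in total variation is similarly inexpensive (Bun et al., 2019).

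Protecting a document of many tokens is a form of user-level privacy. When the $H$ examples of a user are independent, the privacy cost per example decreases like $1/\sqrt H$ (Levy et al., 2021; Ghazi et al., 2023). Our lower bound shows that private training loses this gain when the contexts within a document may be dependent. To our knowledge, the rates in Table 1 were not known under approximate DP.

Pure DP bounds max-information for every data distribution (Dwork et al., 2015). Approximate DP does so for product distributions but not in general (Rogers et al., 2016). Our extension uses the spectrum of subspace inclusion graphs (Delsarte, 1976) and a recursion over overlapping blocks borrowed from the study of Glauber dynamics (Bertini et al., 2002).

Our protocol combines known ingredients. Privacy from token sampling, relative to a public model, comes from Ginart et al. (2022) and Flemings et al. (2024). Amin et al. (2024) average logits, Feldman and Zrnic (2021) retire contributors that exhaust individual budgets, and Hardt and Rothblum (2010) bound privacy cost by the regret of a public online learner.

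## 3 Preliminaries

### 3.1 Language Modeling Task

A *document* is a pair $(x,y)$ with a prompt $x$ and a completion $y\in V^H$, where the vocabulary $V$ is finite and $|V|\ge2$. A *model* $p$ assigns probabilities $p(y\mid x)=\prod_t p(y_t\mid x,y_{<t})$. Let $\Pi$ be a known class of at most $2^d$ models.

The corpus consists of $n\ge2$ independent documents. Prompts follow an arbitrary unknown distribution, and completions follow an unknown $p^*\in\Pi$. The *excess log-loss* of a model $q$, which need not lie in $\Pi$, is
$$\mathbb E\log\frac{p^*(y\mid x)}{q(y\mid x)}$$
on a fresh document. It is $H$ times the logarithm of the ratio of the two perplexities.

We write $\ell=\min\{H,d\}$ and $\mathrm{He}(p,q)=\sum_w(\sqrt{p(w)}-\sqrt{q(w)})^2$. Logarithms are natural unless marked. A tilde on $O$, $\Omega$ or $\Theta$ hides powers of $\log(ndH|V|/\delta)$.

### 3.2 Differential Privacy

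Two corpora are adjacent if they differ in one document. Throughout, $0<\epsilon\le1$ and $0<\delta\le1/2$.

**Definition 3.1.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\delta$ for all adjacent $D,D'$ and all events $E$.

Iterating the definition gives *group privacy*: for corpora differing in $\mu$ documents, the inequality holds with parameters $(\mu\epsilon,\ \mu e^{\mu\epsilon}\delta)$.

### 3.3 The Risks of Training and Prediction

**Definition 3.2 (Private training).** A private training algorithm is an $(\epsilon,\delta)$-DP algorithm that outputs a model. We denote by $R_{\rm train}(\Pi)$ the infimum over such algorithms of the expected excess log-loss, in the worst case over $p^*$ and the prompt distribution.

**Definition 3.3 (Private prediction).** A protocol serves an unbounded sequence of sessions. In each, the user enters a prompt. Then, for $t=1,\dots,H$, the protocol forms a distribution $q_t$, emits one token sampled from it, and the user enters a token $y_t$. The protocol is private if the emitted tokens are $(\epsilon,\delta)$-DP for every adaptive user and every number of sessions.

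For utility, the user enters fresh independent documents, and the excess log-loss of a session is $\mathbb E\sum_t\log(p^*(y_t\mid x,y_{<t})/q_t(y_t))$. We denote by $R_{\rm pred}(\Pi)$ the infimum of this quantity over private protocols, in the worst case over $p^*$, the prompt distribution and the session number.

The worst case includes the first session, in which earlier user text cannot help. Serving a privately trained model is a valid protocol, so $R_{\rm pred}\le R_{\rm train}$.

**Theorem 3.1.** *There are constants $c,\ell_0>0$ such that the following holds. Suppose $\ell\ge\ell_0$, $d\ge\log_2(n+2)$ and $\delta\le c\epsilon/\ell$. Then, with suprema over classes of at most $2^d$ models,*
$$\sup_\Pi R_{\rm train}(\Pi)=\tilde\Theta\Big(\min\Big\{\ell,\ \frac{d\,\ell}{\epsilon n}\Big\}\Big),$$
$$\tilde\Omega\Big(\min\Big\{\ell,\ \frac{d\sqrt\ell}{\epsilon n}\Big\}\Big)\ \le\ \sup_\Pi R_{\rm pred}(\Pi)\ \le\ \tilde O\Big(\min\Big\{\ell,\ \frac{d^{3/2}}{\epsilon n}\Big\}\Big).$$
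*The two bounds on prediction match when $H\ge d$.*

The four bounds follow from Theorems 5.2, 6.2, B.1 and C.1.

## 4 A Prediction Protocol Without a Query Budget

We keep the ensemble and the public model of PMixED, but let all of them learn from the text that users enter. Over an entire stream of documents, a fine-tuned model then departs from the public one by only $\tilde O(d)$ in total. The protocol pays privacy only for these departures.

### 4.1 The Ensemble and the Public Model

The *Bayes predictor* starts from the uniform prior on $\Pi$, updates it after each completion token, and predicts with the posterior mixture. If the observed text is impossible under every model, it predicts uniformly. The following facts are classical (see Barron, 1987).

**Lemma 4.1.** *Run the Bayes predictor on an infinite sequence of independent documents.*

*(a) Its expected excess log-losses $a_1,a_2,\dots$ on these documents are nonnegative and sum to at most $d$.*

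*(b) Let $p_t$ be its prediction at the $t$-th token overall and $p_t^*$ the true distribution. Then $\Pr[\sum_t\mathrm{He}(p_t,p_t^*)>d+2u]\le e^{-u}$ for every $u>0$.*

*Proof.* The prior weight of $p^*$ is at least $e^{-d}$, so $\prod_{s\le t}p_s(y_s)/p_s^*(y_s)\ge e^{-d}$. Each $a_j$ is an expected KL divergence, which gives (a).

For (b), note that $\sum_w\sqrt{p_s(w)p_s^*(w)}=1-\mathrm{He}(p_s,p_s^*)/2$. Hence
$$\prod_{s\le t}\sqrt{\frac{p_s(y_s)}{p_s^*(y_s)}}\;e^{\mathrm{He}(p_s,p_s^*)/2}$$
is a nonnegative supermartingale starting at 1. It exceeds $e^u$ once the Hellinger sum exceeds $d+2u$. Ville's inequality completes the proof. ∎

By (a), training on a uniformly random number of the $n$ documents gives excess log-loss at most $d/(n+1)$. This is the non-private rate.

For the protocol, we split the corpus by position into $N$ disjoint shards of $k=\lfloor n/N\rfloor$ documents. *Teacher* $i$ is the Bayes predictor run on the first $k_i$ documents of shard $i$, with $k_i$ uniform in $\{0,\dots,k\}$, and then on all user text. The *public model*, indexed by 0, is the Bayes predictor run on user text alone.

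### 4.2 The Protocol

Set
$$\Lambda=\max\{3,\log(nH|V|)\},\qquad B=4d+8\log(2nH\Lambda),$$
$$N=\Big\lceil\frac{22\sqrt{\Lambda^3B\log(1/\delta)}+4\Lambda\log(1/\delta)}{\epsilon}\Big\rceil .\tag{1}$$

**Algorithm 1.** At each token of each session:

1. Compute the predictions $p_0,p_1,\dots,p_N$. Obtain $\tilde p_i$ by mixing $p_i$ with the uniform distribution, giving the latter weight $1/(nH)$.
2. For each $i\ge1$, add $\mathrm{He}(\tilde p_i,\tilde p_0)$ to a running total for teacher $i$. If the total is at most $B$, set $\bar p_i=\tilde p_i$. Otherwise the teacher is *retired*, and $\bar p_i=\tilde p_0$.
3. Emit a sample from $q\propto\prod_{i=1}^N\bar p_i^{\,1/N}$.
4. Update all $N+1$ predictors on the user's token.

By the AM–GM inequality, the normalizer in step 3 is at most 1. Therefore
$$-\log q(w)\le-\frac1N\sum_{i=1}^N\log\bar p_i(w)\qquad\text{for every }w\in V.\tag{2}$$

## 5 Privacy and Utility Analysis

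### 5.1 Privacy Guarantee

**Theorem 5.1.** *For any $B>0$ and $N$ as in (1), Algorithm 1 is $(\epsilon,\delta)$-DP for every adaptive user and every number of sessions.*

*Proof.* Fix the $k_i$ and the user's randomness. Adjacent corpora differ in at most one teacher, say teacher $i$. Fix a history of emitted tokens, and mark quantities for the second corpus with a prime.

Put $r=\log(\bar p_i/\tilde p_0)$, $r'=\log(\bar p_i'/\tilde p_0)$ and $\Delta=(r'-r)/N$. Then $q'\propto qe^{\Delta}$. All smoothed probabilities lie in $[e^{-\Lambda},1]$, so $|r|,|r'|\le\Lambda$ and $|\Delta|\le\Lambda/N$.

By (2) and Lemma A.1(a,b),
$$\mathrm{He}(q,\tilde p_0)\le\mathrm{KL}(\tilde p_0\|q)\le\frac1N\sum_j\mathrm{KL}(\tilde p_0\|\bar p_j)\le\frac{2\Lambda}N\sum_j\mathrm{He}(\bar p_j,\tilde p_0).$$
Lemma A.1(c) now gives
$$\mathbb E_q r^2\le8\Lambda^2\,\mathrm{He}(\bar p_i,\tilde p_0)+\frac{4\Lambda^3}N\sum_j\mathrm{He}(\bar p_j,\tilde p_0).$$
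Step 2 ensures that each $\mathrm{He}(\bar p_j,\tilde p_0)$ sums to at most $B$ over time, along every history. Thus $\mathbb E_qr^2$ sums to at most $7\Lambda^3B$, and likewise for $\mathbb E_qr'^2$. Along every history, therefore,
$$\sum_t\mathbb E_{q_t}\Delta_t^2\le\rho:=\frac{28\Lambda^3B}{N^2}\le\frac{\epsilon^2}{16\log(1/\delta)}.\tag{3}$$

Let $\alpha=1+2\log(1/\delta)/\epsilon$. Then $\alpha\le4\log(1/\delta)/\epsilon$, so $\alpha|\Delta|\le1$. Using $e^z\le1+z+z^2$ for $|z|\le1$ in the numerator and Jensen's inequality in the denominator,
$$\mathbb E_q\Big(\frac{q'}q\Big)^\alpha=\frac{\mathbb E_qe^{\alpha\Delta}}{(\mathbb E_qe^\Delta)^\alpha}\le\exp(\alpha^2\mathbb E_q\Delta^2).$$

Let $\mathcal L_t$ be the likelihood ratio of the first $t$ emitted tokens, second corpus over first. Under the first corpus, $\mathcal L_t^\alpha\exp(-\alpha^2\sum_{s\le t}\mathbb E_{q_s}\Delta_s^2)$ is a supermartingale. By (3), $\mathbb E\mathcal L_t^\alpha\le e^{\alpha^2\rho}\le1/\delta$. Under the second corpus, Markov's inequality gives
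$$\Pr{}'[\mathcal L_t>e^\epsilon]\le e^{-(\alpha-1)\epsilon}\,\mathbb E\mathcal L_t^\alpha\le\delta .$$
This implies $(\epsilon,\delta)$-DP. ∎

### 5.2 Utility Guarantee

**Theorem 5.2.** *In every session, the excess log-loss of Algorithm 1 is at most*
$$\frac d{k+1}+\frac3n=\tilde O\Big(\frac{d^{3/2}}{\epsilon n}\Big).$$

*Proof.* By (2), it suffices to bound the excess log-loss of each $\bar p_i$. In session $j$, the unsmoothed teacher has excess log-loss $\mathbb E\,a_{k_i+j}\le d/(k+1)$ by Lemma 4.1(a). Smoothing adds at most $-H\log(1-1/(nH))\le2/n$.

By Lemma A.1(a),
$$\mathrm{He}(\tilde p_i,\tilde p_0)\le\mathrm{He}(p_i,p_0)\le2\mathrm{He}(p_i,p^*)+2\mathrm{He}(p_0,p^*).$$
Apply Lemma 4.1(b) to both predictors with $u=\log(2nH\Lambda)$. The probability that teacher $i$ is ever retired is at most $1/(nH\Lambda)$. Retirement adds at most $H\Lambda$ to the loss of a session, so it contributes at most $1/n$. Finally, $k+1>n/N$. ∎

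### 5.3 Two Variants

**Separate topics.** Suppose $\Pi=\Pi_1\times\dots\times\Pi_G$ with $G\le d$ and $|\Pi_g|\le2^b$. Suppose also that each prompt names a topic $g$ and that its completion depends only on that factor. The posteriors then factorize.

Keep separate predictors and running totals for each topic, with $B=4b+8\log(2GnH\Lambda)$. Replacing one document affects at most two topics, so Theorem 5.1 holds with $2B$ in place of $B$ in (1). Lemma 4.1(b) holds within each topic with $b$ in place of $d$. After a union bound over topics, the proof of Theorem 5.2 gives
$$R_{\rm pred}(\Pi)=\tilde O\big(d\sqrt b/(\epsilon n)\big).\tag{4}$$

**A fixed budget.** Suppose at most $T$ tokens are served, as in PMixED. We may then discard user text after each session and take $B=2T$, so that no teacher is retired. Any session containing a fresh document has excess log-loss
$$\tilde O\big(d\sqrt T/(\epsilon n)\big),\tag{5}$$
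whatever the other sessions contain. This variant is essentially the logit averaging of Amin et al. (2024).

## 6 The Limits of Private Training

We describe the hard corpus, bound the information that a private algorithm can reveal about it, and deduce the lower bound.

### 6.1 Nested Linear Systems

Let $\mathbb F$ be the field with $Q=2^L$ elements, where $L=\lceil C\log^2\ell\rceil$ for a large constant $C$. Set
$$M=\lfloor\ell/L\rfloor,\qquad b=ML,\qquad G=\lfloor d/b\rfloor .$$
For large $\ell$ we have $\ell/2\le b\le\ell$.

The class $\Pi_\oplus$ has parameters $\theta_1,\dots,\theta_G\in\mathbb F_2^b$. A prompt is a topic $g$ and a matrix $A\in\mathbb F_2^{H\times b}$, and its completion is $A\theta_g$. Each token is thus a parity of the parameters. We identify $\mathbb F_2^b$ with $\mathbb F^M$, so that a linear equation over $\mathbb F$ is a list of $L$ parities.

Call a subspace $W\subset\mathbb F^{M+1}$ *valid* if it does not contain the last standard basis vector. A valid $W$ of dimension $j$ is the graph of a linear functional $\lambda$ on a $j$-dimensional subspace $U\subset\mathbb F^M$. Let $u_1,\dots,u_j$ be the reduced echelon basis of $U$. We define a document $\mathrm{doc}_g(W)$:

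- Its prompt has topic $g$ and asks for $\langle u_1,\theta_g\rangle,\dots,\langle u_j,\theta_g\rangle$, padded with zero rows.
- Its completion is $\lambda(u_1),\dots,\lambda(u_j)$, padded with zeros.

For invalid $W$, let $\mathrm{doc}_g(W)$ be a fixed *null document* with zero matrix and zero completion.

A *flag* is a chain
$$0=W_0\subset W_1\subset\dots\subset W_M\subset W_{M+1}=\mathbb F^{M+1},\qquad\dim W_j=j.$$
It is valid if $W_M$ is valid. In that case $W_M$ is the graph of $\langle\cdot,\theta_g\rangle$ for a unique $\theta_g$, and all the documents $\mathrm{doc}_g(W_j)$ agree with this parameter. A uniformly random flag is valid with probability at least $1-1/Q$.

Given a valid flag $W^g$ for each topic, the hard distribution gives each document $\mathrm{doc}_g(W^g_j)$, $1\le j\le M$, probability
$$\gamma=\min\Big\{\frac1{GM},\ \frac1{\epsilon n}\Big\}.$$
The remaining probability goes to the null document.

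A document at level $j$ answers every prompt at a lower level, so non-private learning is easy. A private learner might try publishing a random solution of the equations at some middle level. But that solution would almost certainly fail at the next level, which identifies the document used. We now rule out every other strategy too.

### 6.2 An Information Bound for Random Flags

Let $W=(W_1,\dots,W_M)$ be a uniformly random flag. Although different levels share a great deal of information, functions of them are nearly uncorrelated.

**Lemma 6.1.** *Let $I\subset\{1,\dots,M\}$ be an interval, and let $i<j$ lie in $I$. Let $\phi$ depend only on the levels of $I$ up to $i$, and $\psi$ only on the levels of $I$ from $j$ on. Conditionally on all levels outside $I$,*
$$\mathbb E[\phi\psi]\le\mathbb E\phi\,\mathbb E\psi+Q^{-(j-i)/2}\sqrt{\mathbb E\phi^2\,\mathbb E\psi^2}.$$

*Proof.* After conditioning, the levels in $I$ form a uniform flag in a quotient space $\mathbb F^m$. They are a Markov chain. It therefore suffices to show that conditional expectation between consecutive levels has $L^2$ norm at most $Q^{-1/2}$ on mean-zero functions.

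Write $[r]=(Q^r-1)/(Q-1)$. Let $J_r$ be the inclusion matrix whose columns are the $r$-dimensional subspaces of $\mathbb F^m$ and whose rows are the $(r+1)$-dimensional ones. Two distinct $r$-dimensional subspaces span dimension $r+1$ exactly when they meet in dimension $r-1$. Comparing entries gives
$$J_r^\top J_r=J_{r-1}J_{r-1}^\top+([m-r]-[r])\,\mathrm{Id}.$$

The inclusion graphs are biregular, so these matrices preserve mean-zero functions. Let $\sigma_r$ be the largest eigenvalue of $J_r^\top J_r$ on such functions, with $\sigma_0=0$. Then $\sigma_r\le\sigma_{r-1}+[m-r]-[r]$. Since $[r]=Q[r-1]+1$, induction gives $\sigma_r\le Q[r][m-r-1]$.

The eigenvalue on constants is $[r+1][m-r]\ge Q^2[r][m-r-1]$. The squared norm we seek is the ratio of the two eigenvalues, which is at most $1/Q$. ∎

Now let $Z$ be any random variable jointly distributed with $W$. Write $\Pr$ for their joint law and $\Pr_\otimes$ for the product of their marginals. Let $f$ be the density of $\Pr$ with respect to $\Pr_\otimes$. It exists because $W$ takes finitely many values. For a set of levels $I$, define
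$$f_I=\mathbb E_\otimes\big[f\mid Z,\ (W_j)_{j\notin I}\big].$$
The ratio $f/f_I$ measures what $Z$ reveals about the levels in $I$, given the others. For $I=\{1,\dots,M\}$ we have $f_I=1$.

**Theorem 6.1.** *Let $u\ge0$ and $K\ge1$, and suppose that $\Pr[f>e^uf_{\{j\}}]\le\eta$ for every $j$. Put $\kappa=u+\log K$ and $S=\lceil\log_2M\rceil+1$. If $\log Q\ge2S\kappa$, then*
$$\Pr\big[f>e^{4M\kappa}\big]\le4M\,(\eta+2/K).$$

The failure probability grows only linearly in $M$. Group privacy would make it grow exponentially.

*Proof.* We first combine two intervals, and then iterate.

**Combining two intervals.** Let $I=I_1\cup I_2$, where $I_1$ and $I_2$ are proper initial and final segments of the interval $I$. Put $w=|I_1\cap I_2|+1$, which is the distance between $I\setminus I_2$ and $I\setminus I_1$. For $v\ge0$, consider the event
$$E=\{f\le e^vf_{I_1},\quad f\le e^vf_{I_2},\quad f>Ke^{2v}f_I\}.$$
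We claim that
$$\Pr[E]\le 1/K+e^vQ^{-w/2}.\tag{6}$$

For $a=1,2$, let $\phi_a=\sqrt{f_{I_a}}\,\mathbf 1\{f_{I_a}>Ke^vf_I\}$. On $E$ both indicators equal 1, so $f\mathbf 1_E\le e^v\phi_1\phi_2$.

Work under $\Pr_\otimes$ and condition on $Z$ and the levels outside $I$. Then $f_I$ is a constant, and it is the mean of each $f_{I_a}$. Consequently
$$\mathbb E\phi_a^2\le f_I,\qquad\mathbb E\phi_a\le\sqrt{f_I/(Ke^v)}.$$
The function $\phi_a$ depends only on the levels in $I\setminus I_a$. Lemma 6.1 therefore gives
$$\mathbb E[\phi_1\phi_2]\le f_I\Big(\frac1{Ke^v}+Q^{-w/2}\Big).$$
Since $\Pr[E]=\mathbb E_\otimes[f\mathbf 1_E]$ and $\mathbb E_\otimes f_I=1$, removing the conditioning proves (6).

**Iterating.** For $0\le s\le S$, define the nondecreasing sequences
$$m_s=\Big\lceil2^s\Big(1-\frac s{2S}\Big)\Big\rceil,\qquad v_s=2^s\kappa-\log K,\qquad\eta_s=2^s\Big(\eta+\frac2K\Big)-\frac2K .$$
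We show that $\Pr[f>e^{v_s}f_I]\le\eta_s$ for every interval $I$ of length at most $m_s$. The case $s=0$ is the hypothesis.

Assume the statement for $s<S$. Only lengths $m_s<|I|\le m_{s+1}$ need attention. Let $I_1$ and $I_2$ be the first and last $m_s$ elements of $I$. Because $m_{s+1}<2m_s-2^s/S+1$, they cover $I$, and
$$w=2m_s-|I|+1>2^s/S.$$
Thus $e^{v_s}Q^{-w/2}\le e^{v_s-2^s\kappa}=1/K$. Also $e^{v_{s+1}}=Ke^{2v_s}$. By (6) and a union bound,
$$\Pr[f>e^{v_{s+1}}f_I]\le2\eta_s+2/K=\eta_{s+1}.$$

Finally, $m_S=2^{S-1}\ge M$ and $2^S\le4M$. Take $s=S$ and $I=\{1,\dots,M\}$. ∎

### 6.3 The Lower Bound

**Theorem 6.2.** *There are constants $c,\ell_0>0$ such that, if $\ell\ge\ell_0$ and $\delta\le\epsilon/(2560\,\ell)$, then*
$$R_{\rm train}(\Pi_\oplus)\ge c\,\ell\,\min\Big\{1,\ \frac d{\epsilon n\log^2\ell}\Big\}.$$

*Proof.* Let $q$ be the output of a private training algorithm. Draw the flags independently and uniformly from the valid flags. The true completions are deterministic, so every document contributes a nonnegative amount to the excess log-loss. We bound the contribution of one topic $g$.

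Fix the flags of the other topics. For now, let $W=W^g$ be uniform over *all* flags. The corpus is still defined, and the algorithm is private on every corpus. Generate the corpus by drawing $n$ indices, each either a pair (topic, level) or null, and then substituting the documents. The indices are independent of $W$. Let $Z$ consist of the indices and $q$.

**One level.** Let $\mu\sim\mathrm{Bin}(n,\gamma)$ count the occurrences of the index $(g,j)$. Changing $W_j$ changes at most $\mu$ documents.

Fix $W$ and the indices. Let $P$ be the law of $q$, and let $P'$ be its law when $W_j$ is resampled given the other levels. Averaging the group privacy inequality gives
$$P(E)\le e^{\mu\epsilon}P'(E)+\mu e^{\mu\epsilon}\delta$$
for every event $E$. The density ratio of $P$ to $P'$ is $f/f_{\{j\}}$. For $E=\{f>2e^{\mu\epsilon}f_{\{j\}}\}$, the first term on the right is at most $P(E)/2$. Hence $P(E)\le2\mu e^{\mu\epsilon}\delta$.

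Since $n\gamma\le1/\epsilon$ and $\epsilon\le1$, the binomial moment generating function gives
$$\mathbb Ee^{\mu\epsilon}\le e^{e-1}<6,\qquad\mathbb E[\mu e^{\mu\epsilon}]\le e^e/\epsilon<16/\epsilon .$$
Set $K=240M$. Then $\Pr[e^{\mu\epsilon}>6K]\le1/K$, and so
$$\Pr[f>12Kf_{\{j\}}]\le32\delta/\epsilon+1/K.$$

**All levels.** Let $\kappa=\log(12K^2)$. Both $\kappa$ and $S$ are $O(\log\ell)$, so we may choose $C$ such that $\log Q\ge\max\{2S,32\}\,\kappa$. Theorem 6.1 yields
$$\Pr[f>Q^{M/8}]\le4M\,(32\delta/\epsilon+3/K)\le0.1.\tag{7}$$

**The loss.** Let $E^*$ be the event that, for some $j\ge M/2$, the subspace $W_j$ is valid and $q$ gives the completion of $\mathrm{doc}_g(W_j)$ probability at least $Q^{-M/4}$.

Given that $W_j$ is valid and given its prompt, its completion is uniform over $Q^j$ strings. Under $\Pr_\otimes$ the model $q$ is independent of $W$, so it gives that completion expected probability at most $Q^{-j}$. Markov's inequality and a union bound give $\Pr_\otimes[E^*]\le MQ^{-M/4}$. By (7),
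$$\Pr[E^*]\le0.1+Q^{M/8}\cdot MQ^{-M/4}\le0.2.$$

Now condition on the flag being valid, an event of probability at least $1/2$. The probability of $E^*$ becomes at most $0.4$. Outside $E^*$, at least $M/2$ documents of topic $g$ each have log-loss at least $(M/4)\log Q$. Summing over topics, the expected excess log-loss is at least
$$0.6\,G\gamma\cdot\frac M2\cdot\frac{M\log Q}4=\frac{0.6\log2}{8}\;b\,\min\Big\{1,\frac{GM}{\epsilon n}\Big\}.$$
We have $b\ge\ell/2$ and $GM\ge d/(2L)$. Some choice of valid flags has loss at least this average. ∎

### 6.4 Comparison with Prediction

For $H\le d$, Theorems 6.2 and B.1 show that the minimax excess loss *per token* of private training is $\tilde\Theta(\min\{1,d/(\epsilon n)\})$, independently of $H$. Without privacy it is at most $d/(nH)$.

The class $\Pi_\oplus$ has separate topics with $b\le H$, so (4) applies. Under the hypotheses of Theorem 6.2, with $H\le d\le\epsilon n$,
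$$R_{\rm pred}(\Pi_\oplus)=\tilde O\Big(\frac{d\sqrt H}{\epsilon n}\Big),\qquad R_{\rm train}(\Pi_\oplus)=\tilde\Omega\Big(\frac{dH}{\epsilon n}\Big).$$
On this class the Bayes predictor is computed by Gaussian elimination. The protocol therefore runs in polynomial time, while the lower bound allows unlimited computation.

Learning from user text is not needed for a separation. By (5), the fixed-budget variant beats every private training algorithm on $\Pi_\oplus$ until $T$ reaches $H^2$, up to logarithmic factors.

## 7 Conclusion

Publishing a model has a cost in perplexity that serving its tokens avoids. For long documents, privacy multiplies the minimax excess log-loss by $\sqrt d/\epsilon$ under black-box access and by $d/\epsilon$ under white-box access, up to logarithmic factors. An ensemble trained on disjoint shards, with privacy supplied by token sampling, attains the first rate. No improvement to DP-SGD, and no replacement for it, can beat the second.

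## 8 Limitations

We determine the prediction rate only for $H\ge d$. For shorter documents, its numerator lies between $d\sqrt H$ and $d\min\{H,\sqrt d\}$.

The training lower bound uses the fact that the prompt distribution is unrestricted. For generation without prompts, we do not know whether the exponent of $d$ is $3/2$, $2$, or in between.

Algorithm 1 is private against every user, but its utility guarantee assumes that users enter genuine documents. A malicious user can force teachers to retire. The protocol also does not protect the text that users enter. The fixed-budget variant has neither drawback, but it serves a limited number of tokens.

All our results are worst-case rates for finite, correctly specified classes. For a general class, the Bayes predictor may be expensive to compute.

## 9 Ethical Considerations

This work uses no data. A deployment of Algorithm 1 would learn from user text without protecting it, and should do so only with the users' consent.

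## Appendix A: Properties of the Hellinger Distance

The following comparisons are standard.

**Lemma A.1.** *Let $p,q$ be distributions on a finite set, let $r=\log(q/p)$, and let $\Lambda\ge0$.*

*(a) $\mathrm{He}$ is jointly convex and at most 2, its square root is a metric, and $\mathrm{He}(p,q)\le\mathrm{KL}(p\|q)$.*

*(b) If $r\ge-\Lambda$ on the support of $p$, then $\mathrm{KL}(p\|q)\le(3+\Lambda)\mathrm{He}(p,q)$.*

*(c) If $|r|\le\Lambda$ everywhere, then every distribution $\nu$ satisfies*
$$\mathbb E_\nu r^2\le2(2+\Lambda)^2\mathrm{He}(p,q)+2\Lambda^2\mathrm{He}(\nu,p).$$

*Proof.* Part (a) is textbook. Put $z=|e^{r/2}-1|$, so that $pz^2=(\sqrt p-\sqrt q)^2$. The bound $e^{|r|/2}\ge1+|r|/2$ gives $|r|\le(2+|r|)z$.

For (b), write
$$\mathrm{KL}(p\|q)=\mathbb E_p[e^r-1-r]+q(\{p=0\}).$$
For $r\ge0$, differentiation shows that $e^r-1-r\le2z^2$. For $r<0$,
$$e^r-1-r=z^2+|r|-2z\le z^2+|r|z\le(3+\Lambda)z^2.$$
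Now use $\mathrm{He}(p,q)=\mathbb E_pz^2+q(\{p=0\})$.

For (c), use $\nu\le2p+2(\sqrt\nu-\sqrt p)^2$ together with $r^2\le(2+\Lambda)^2z^2$ and $r^2\le\Lambda^2$. ∎

## Appendix B: Upper Bound for Private Training

We apply the exponential mechanism (McSherry and Talwar, 2007) to the bounded tests of Baraud et al. (2017).

**Theorem B.1.** *Let $\Gamma=\min\{d,H\log|V|\}$. Every class of at most $2^d$ models satisfies*
$$R_{\rm train}(\Pi)\le\min\Big\{\Gamma,\ \frac{162\,d\,(3+\Gamma+\log n)}{\epsilon n}\Big\}.$$

*Proof.* There is a data-independent model $q_0$ with $p^*\le e^\Gamma q_0$, namely the average of $\Pi$ or the uniform model. This gives the first bound.

For the second, define, with $0/0=0$,
$$\tau(p,p')=\sum_{i=1}^n\frac{\sqrt{p'(y_i\mid x_i)}-\sqrt{p(y_i\mid x_i)}}{\sqrt{p'(y_i\mid x_i)}+\sqrt{p(y_i\mid x_i)}},\qquad s(p)=\max_{p'\in\Pi}\tau(p,p').$$
The score $s$ has sensitivity 2. Hence sampling $\hat p$ with probability proportional to $e^{-\epsilon s(p)/4}$ is $(\epsilon,0)$-DP. Its expected score is at most $s(p^*)+4d/\epsilon$.

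Let $h_p=\mathbb E_x\mathrm{He}(p^*(\cdot\mid x),p(\cdot\mid x))$, and let $\psi$ be one summand of $\tau(p,p^*)$. With $a=\sqrt{p^*}$ and $a'=\sqrt p$,
$$a^2\,\frac{a-a'}{a+a'}-\frac{a^2-a'^2}4=\frac{(a-a')^2(3a+a')}{4(a+a')}\ge\frac{(a-a')^2}4 .$$
Summing over completions gives $\mathbb E\psi\ge h_p/4$. Also $\mathbb E\psi^2\le h_p$ and $|\psi|\le1$, so $\mathbb Ee^{-\psi/8}\le e^{-h_p/64}$.

Let $X=\max_p(nh_p/8-\tau(p,p^*))$. Then $\mathbb Ee^{X/8}\le|\Pi|$, so $\mathbb EX\le8d$. Antisymmetry of $\tau$ gives $s(p^*)\le X$, and by definition $nh_p/8\le s(p)+X$. Therefore $\mathbb Eh_{\hat p}\le160d/(\epsilon n)$.

Output $q=(1-1/n)\hat p+q_0/n$. By convexity, its expected squared Hellinger distance from $p^*$ is at most $160d/(\epsilon n)+2/n$. Since $\log(p^*/q)\le\Gamma+\log n$, Lemma A.1(b) completes the proof. ∎

## Appendix C: Lower Bound for Private Prediction

This is a fingerprinting argument (Bun et al., 2014, 2017), applied to sampled tokens. We make the class finite by quadrature, as in Nuida et al. (2009).

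**Theorem C.1.** *Let $d'=d/\log_2(n+2)\ge1$ and $m=\min\{H,\lfloor d'\rfloor\}$. If $\delta\le\epsilon/(4\sqrt m)$, some class of at most $2^d$ models satisfies*
$$R_{\rm pred}(\Pi)\ge\frac1{12}\min\Big\{m,\ \frac{d'\sqrt m}{36\,\epsilon n}\Big\}.$$

*Proof.* Gauss–Legendre quadrature gives a distribution $\nu$ on $n+2$ points of $(-1,1)$ whose first $n+1$ moments are those of the uniform distribution. For $\beta\sim\nu$ we thus have $\mathbb E\beta^2=1/3$. Integration by parts gives
$$\mathbb E[(1-\beta^2)F'(\beta)]=\mathbb E[2\beta F(\beta)]\tag{8}$$
for every polynomial $F$ of degree at most $n$.

Take $G=\lfloor d'/m\rfloor$ prompts, each of probability $\gamma=\min\{1/G,\sqrt m/(18\epsilon n)\}$. The remaining probability goes to a fixed null document. For each of the $G$ prompts, the first $m$ tokens are independent signs with means $\beta_1,\dots,\beta_m$ in the support of $\nu$, and the other tokens are fixed. There are at most $2^d$ such models. Draw all the means independently from $\nu$.

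Condition on the first session having prompt $g$. Let $R_g$ be its excess log-loss and $w_1,\dots,w_m$ its first emitted tokens, reading any token other than a sign as 0. If training document $i$ has prompt $g$ and tokens $\xi_{i,t}$, put
$$Z_i=\sum_{t\le m}w_t(\xi_{i,t}-\beta_t).$$
Otherwise put $Z_i=0$.

The function $F_t(\beta)=\mathbb E[w_t\mid\beta_t=\beta]$ is a polynomial of degree at most $n$, because $w_t$ is emitted before the user enters token $t$. Differentiating the likelihood gives
$$(1-\beta^2)F_t'(\beta)=\mathbb E\Big[w_t\sum_i(\xi_{i,t}-\beta)\ \Big|\ \beta_t=\beta\Big],$$
where the sum is over documents with prompt $g$.

Let $\hat\beta_t$ be the mean of $w_t$ under the protocol's distribution $q_t$. By (8) and Pinsker's inequality,
$$\sum_i\mathbb EZ_i=\sum_t\mathbb E[2\beta_t\hat\beta_t]\ge\sum_t\mathbb E\big[\beta_t^2-(\hat\beta_t-\beta_t)^2\big]\ge\frac m3-2R_g .$$

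Now condition on document $i$ having prompt $g$. Define $Z_i'$ in the same way as $Z_i$, but run the protocol with that document replaced by the null document. Then $Z_i'$ has mean 0 and variance at most $m$. Both statistics are bounded by $2m$ in absolute value. Integrating the DP inequality over their positive and negative tails shows that the conditional mean of $Z_i$ is at most
$$\sinh(\epsilon)\sqrt m+4m\delta\le3\epsilon\sqrt m .$$

Hence $m/3-2R_g\le3n\gamma\epsilon\sqrt m\le m/6$, so $R_g\ge m/12$. The excess log-loss of the first session is therefore at least $G\gamma m/12$. Since $Gm\ge d'/2$, the theorem follows. ∎
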